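\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}
\title{Reduced Order Models of Stable Linear Systems with Near-Optimal Peak Error Among All Continuous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive controller that enforces hard constraints with a reduced order model must allow for the model's peak output error. This work determines, up to a polylogarithmic factor in the number of states, how small that error can be when the model may be nonlinear and time-varying. The setting is a stable discrete-time linear system with $m$ box-constrained inputs, whose impulse response is truncated after $\tau$ steps and whose outputs are treated one at a time. For every order $n$ and every $\eta\in(0,1)$, Hankel-norm approximation followed by a scalar threshold search yields a number $\Delta$ with two properties. No model with $n$ states and a continuous state update has peak error below $\Delta/(1+\eta)$, and a piecewise affine model with $n\cdot\mathrm{poly}(m,\log\tau,1/\eta)$ states has peak error at most $\Delta$. The bounds are independent of the system dimension and require no decay of the Hankel singular values. The model supports a recursively feasible predictive controller with constraint and cost guarantees. The results count states rather than online operations, and the exponents are large.
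\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive control (MPC) enforces constraints by predicting the constrained variables with a model \cite{RMD}. When the plant is a discretized partial differential equation, its state is too large for the controller to carry, and a reduced order model (ROM) takes its place. The constraints must then be tightened to cover the output error of the ROM. What matters for this purpose is the \emph{peak} error under bounded inputs, rather than the energy norms that model reduction usually targets.

Several reduced order MPC (ROMPC) schemes compute such a tightening. L\"ohning et al.\ \cite{Loehning} propagate a bound on the norm of the error. Lorenzetti et al.\ \cite{LMFP} bound the worst-case error by linear programming and apply their method to a model with about a million states. Later work gives input-dependent peak-to-peak bounds \cite{KSZ} and treats nonlinear plants \cite{Pabon}. Each of these methods starts from a given ROM. If the tightening turns out to be too large, they do not reveal whether a better model of similar size exists.

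For linear time-invariant (LTI) models, the corresponding question is settled in the Hankel norm, where the best error of order $n$ is the Hankel singular value $\sigma_{n+1}$ \cite{AAK,Glover}. This value is also a Kolmogorov width \cite{UG}. Optimal reduction in the $\mathcal H_\infty$ norm is NP-hard \cite{NPhard}. For the peak error, the classical upper bounds involve sums of Hankel singular values \cite{BD,GCP,LA} and can be far from the lower bound $\sigma_{n+1}$.

Moreover, a ROM need not be linear. Nonlinear ROMs are being developed for the wave and transport problems on which linear ones fail \cite{HPU}. The usual lower bounds for them apply the Borsuk--Ulam theorem to a single encoding step \cite{DHM}, and so ignore that a dynamic model must compress its past repeatedly. The closest work on recursive models is that of Andersson and Yehudayoff \cite{AY}. They bound from below the number of continuous states needed for exact online convolution, and note an extension to approximate computation under Lipschitz and spectral hypotheses. Memory bounds for sums with monotonically decaying weights appear in \cite{CS}.

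In summary, we know of no result that, for an arbitrary stable linear system, (1) bounds the peak error of all continuous $n$-state models from below, (2) matches this bound with a model of comparable order, and (3) computes it from the impulse response.

{\em Statement of Contributions:} We give such a result for box-constrained inputs, one output at a time, and an impulse response truncated at a horizon $\tau$. The two bounds agree to a factor $1+\eta$ in the error and a factor $\mathrm{poly}(m,\log\tau,1/\eta)$ in the order (Theorem~\ref{thm:main}). The main step is a structure theorem. If \emph{any} continuous model has peak error $\varepsilon$, then the impulse response is the sum of an LTI part of comparable order, a part of controlled Hilbert--Schmidt norm, and a remainder of $\ell_1$ norm at most $(1+\eta)\varepsilon$. The second part can be simulated from a compressed record of past inputs. We also derive bounds in terms of Hankel singular values, and a ROMPC scheme that uses the model.

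{\em Organization:} Section~\ref{sec:prob} defines the problem. Section~\ref{sec:synth} constructs the model and states the main theorem, and Section~\ref{sec:lower} develops the lower bound. Section~\ref{sec:mpc} treats the closed loop. Proofs are in the Appendix.

\section{Problem Formulation}\label{sec:prob}

\subsection{Full Order Model}
Consider the full order model
\begin{equation}\label{eq:fom}
x^f_{k+1}=A^fx^f_k+B^fu_k+B^f_ww_k,\qquad z_k=H^fx^f_k .
\end{equation}
\begin{ass}\label{ass}
The matrix $A^f$ is Schur stable, $u_k\in\mathcal U:=[-1,1]^m$, and $w_k$ and $x^f_0$ lie in known bounded sets.
\end{ass}
If the plant is unstable, \eqref{eq:fom} can describe it together with a stabilizing linear loop, with $u$ the feedforward command.

Fix $\tau\ge2$. Let $h_l=H^f(A^f)^{l-1}B^f$ for $1\le l\le\tau$ and $h_l=0$ otherwise. Then
\[
z_k=(h*u)_k+d_k,\qquad (h*u)_k:=\sum_{l=1}^k h_lu_{k-l},\qquad |d_k|\le\Delta_d ,
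\]
where $d$ collects the disturbance, the initial condition and the truncated tail, and $\Delta_d$ is known. Until Section~\ref{sec:mpc} the output is scalar. With $o$ outputs we use one model per output, which multiplies the order by $o$.

A \emph{kernel} is a summable sequence $a=(a_l)_{l\ge1}$ in $\R^{1\times m}$, and its $m$ components are its \emph{channels}. It has \emph{length} $T$ if $a_l=0$ for $l>T$. Define
\[
\|a\|_1=\sum_{l,i}|a_{l,i}|,\qquad \|a\|_\HS^2=\sum_{l,i}l\,a_{l,i}^2 .
\]
A scalar kernel has the Hankel matrix $\Gamma_a=(a_{s+p+1})_{s,p\ge0}$, with singular values $\sigma_1(a)\ge\sigma_2(a)\ge\cdots$. They satisfy $\sigma_1(a)\le\|a\|_1$ and $\sum_j\sigma_j(a)^2=\|a\|_\HS^2$. Throughout, $C$ denotes absolute constants.

\subsection{Reduced Order Models}
A \emph{model of order $n$} is a system
\begin{equation}\label{eq:rom}
x_{k+1}=F_k(x_k,u_k),\qquad \hat z_k=O_k(x_k),\qquad x_k\in\R^n,
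\end{equation}
with fixed $x_0$, continuous maps $F_k$ and arbitrary maps $O_k$. This class contains projection-based ROMs and recurrent networks with continuous activations. No stability or Lipschitz condition is imposed. Without continuity, one real number could store the entire input history.

The \emph{error} of \eqref{eq:rom} for a kernel $a$ is the supremum of $|(a*u)_k-\hat z_k|$ over all $k$ and all input sequences in $\mathcal U$. Let $E_n(a)$ be the infimum of the error over all models of order $n$. The problem is to determine $E_n(h)$.

Running models in parallel, and using the zero model, gives
\begin{equation}\label{eq:sub}
E_{n+n'}(a\pm a')\le E_n(a)+E_{n'}(a'),\qquad E_0(a)\le\|a\|_1 .
\end{equation}
In particular, truncation at $\tau$ changes $E_n$ by at most the $\ell_1$ norm of the tail, which decays exponentially in $\tau$.

\section{Reduced Order Model Synthesis}\label{sec:synth}
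We split $h$ into a part $r$ that is simulated by an LTI system, a part $g$ that is simulated by a nonlinear system, and a remainder that is dropped.

\subsection{Linear Part}\label{sec:lin}
Consider one channel $h$ and an order $n_r$, and put $\tilde h_l=e^{l/\tau}h_l$. By \cite{AAK,Glover}, one can compute a real, stable LTI kernel $\tilde r$ of order at most $n_r$ with $\sigma_1(\tilde h-\tilde r)=\sigma_{n_r+1}(\tilde h)$. Set $r_l=e^{-l/\tau}\tilde r_l$, which has the same order. The scaling prevents $r$ from having very slow poles.

\begin{lem}[Linear Residual]\label{lem:lin}
For all $j$ and $T$, $\sigma_j(\tilde h)\le e^2\sigma_j(h)$ and
\[
\sigma_1(h-r)\le\sigma_{n_r+1}(\tilde h),\qquad \sum_{l>T}|h_l-r_l|\le\tau e^{-T/\tau}\sigma_{n_r+1}(\tilde h).
\]
\end{lem}

\subsection{Nonlinear Part}\label{sec:nonlin}
This construction combines the merge-and-reduce technique for data streams \cite{BS,Agarwal} with the approximation of zonotopes by sampling \cite{BLM,Tal}.

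Let $g\ne0$ be a scalar kernel of length $T\ge2$, and let $\kappa$ be a positive integer. Put
\[
\lambda=\ln(2T),\qquad S=\|g\|_\HS\sqrt\kappa/\lambda,\qquad L_j=2^j\kappa ,
\]
and let $\bar g_l$ be $g_l$ clipped to $[-S/l,S/l]$. A \emph{block of level $j$} is a time interval $[aL_j,(a+1)L_j)$ with $a$ an integer. List its inputs backward in time as $v\in[-1,1]^{L_j}$. Their effect $t$ steps after the last of them is $(G_jv)_t$, and it will be represented by a \emph{record} $c\in[-1,1]^\kappa$ with effect $(\hat G_jc)_t$, where
\[
(G_jv)_t=\sum_{i=0}^{L_j-1}\bar g_{t+i}v_i,\qquad (\hat G_jc)_t=2^j\sum_{\nu=1}^{\kappa}\bar g_{t+i_\nu}c_\nu .
\]
The offsets $i_\nu\in\{0,\dots,L_j-1\}$ are fixed offline for each level. At level $0$ all offsets are used, so the records are the inputs themselves. Both effects vanish for $t>T$. Define
\[
\rho_j(t)=16\Big(2^j\lambda\sum_{i=0}^{L_j-1}\bar g_{t+i}^2\Big)^{1/2}+16\,\frac{2^j\lambda S}{t}.
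\]

\begin{lem}[Records]\label{lem:samp}
For each $j\ge1$ there are offsets such that for every $v$ there is a $c$, and for every $c$ there is a $v$, with $|(G_jv)_t-(\hat G_jc)_t|\le\rho_j(t)$ for all $t\ge1$. Independent uniform offsets have this property with probability at least $1/2$.
\end{lem}

The model stores each new input. At time $(a+2)L_j$, for $j\ge1$, it replaces the records $c'$ and $c''$ of the later and earlier halves of the block $[aL_j,(a+1)L_j)$ by the solution of
\begin{equation}\label{eq:merge}
\begin{split}
\min_{c\in[-1,1]^\kappa}\ &\|c\|_2^2\\
\text{subject to}\ \ &\big|(\hat G_jc)_t-(\hat G_{j-1}c')_t-(\hat G_{j-1}c'')_{t+L_{j-1}}\big|\le3\rho_j(t),\quad L_j<t\le T .
\end{split}
\end{equation}
At the first level $j\ge1$ with $L_j\ge T$ the block has no further effect, and its record is discarded. The prediction of any present or future output is the sum of the effects of everything stored.

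\begin{prop}[Compressed Input Record]\label{prop:up}
Let $g$ be a kernel with $m$ inputs and length $T\ge2$, and let $q\ge1$. Applied to each channel with $\kappa=\lceil331^2mq\lambda^4\rceil$, this construction is a model of order at most $Cm^2q\lambda^5$ with error at most $\|g\|_\HS/\sqrt q$. Its state updates are continuous and piecewise affine, and its output maps are linear.
\end{prop}

\subsection{Synthesis Algorithm}
Proposition~\ref{prop:up} suggests splitting the residual $h-r$ by means of
\begin{equation}\label{eq:K}
K_q(a):=\min_{g\text{ of length }T}\ \|a-g\|_1+\|g\|_\HS/\sqrt q .
\end{equation}
By the optimality conditions, a minimizer is obtained by clipping each $a_{l,i}$, $l\le T$, to $[-\theta/l,\theta/l]$ for a single threshold $\theta\ge0$. Thus \eqref{eq:K} is a scalar search. Algorithm~\ref{alg} collects the steps, with $c_0$ the constant of Theorem~\ref{thm:main}.

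\begin{algorithm}
\caption{Model Synthesis (Offline), given $h$, $n$, $\eta$}\label{alg}
\begin{algorithmic}[1]
\State $\Lambda\gets\ln(60m\tau/\eta)$, $T\gets\lceil\tau\Lambda\rceil$, $n_r\gets n\lceil\log_2\tau\rceil$, $q\gets n(m\Lambda/\eta)^{c_0}$
\State Compute $r$ of order $n_r$ in each channel (Section~\ref{sec:lin})
\State Compute $\Delta\gets K_q(h-r)$ and a minimizer $g$
\State \Return $\Delta$ and the parallel connection of $r$ with the model of $g$ (Section~\ref{sec:nonlin})
\end{algorithmic}
\end{algorithm}

\begin{thm}[Near-Optimal Peak Error]\label{thm:main}
There are absolute constants $c_0,c_1$ such that the following holds for every kernel $h$ with $m$ inputs and length $\tau\ge2$, every $n\ge1$ and every $\eta\in(0,1)$. With offsets as in Lemma~\ref{lem:samp}, Algorithm~\ref{alg} returns a model of order $n'\le n(m\Lambda/\eta)^{c_1}$ and error at most $\Delta$, and
\[
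E_{n'}(h)\ \le\ \Delta\ \le\ (1+\eta)\,E_n(h).
\]
\end{thm}

\section{Lower Bounds on the Peak Error}\label{sec:lower}

\subsection{Summary of Approach}
Inputs that lead to the same model state produce the same predictions. Their true effects on a later output therefore differ by at most twice the model error. We use this fact three times: to bound the Hankel norm of $h-r$, to split $h-r$ with a logarithmic loss in the error, and to remove that loss.

\subsection{Hankel Singular Values}
The first step applies the Borsuk--Ulam theorem to several powers of $\Gamma_h$ at once. The result is an analogue, for continuous models, of the inequalities between eigenvalues and entropy numbers in \cite{CT}.

\begin{lem}[Singular Values]\label{lem:sv}
If $h$ is scalar of length $\tau\ge2$, then $\sigma_{n\lceil\log_2\tau\rceil+1}(h)\le\sqrt2\,E_n(h)$.
\end{lem}

\subsection{Indistinguishable Inputs}
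The Borsuk--Ulam theorem finds indistinguishable inputs whose effects differ at \emph{some} future time. To add up errors from different time scales, we need sets of indistinguishable inputs whose effects differ \emph{on average} over future times.

Let $M$ be a matrix with $\ell$ rows. For a compact set $\mathcal F$ of vectors, let $\rad_s(\mathcal F)$ be half the diameter of $\{(Mu)_s:u\in\mathcal F\}$. Let $s_1,\dots,s_d$ be uniformly random rows and $\xi_1,\dots,\xi_d$ uniformly random signs, all independent, and define the Rademacher average
\[
\mathcal R_d(M,\mathcal Q)=\Ex\max_{u\in\mathcal Q}\frac1d\sum_{i=1}^d\xi_i(Mu)_{s_i}.
\]

\begin{lem}[Wide Fiber]\label{lem:fiber}
Let $\mathcal Q$ be nonempty, compact and convex, with $\|Mu\|_\infty\le B$ on $\mathcal Q$ for some $B>0$. Let $X:\mathcal Q\to\R^n$ be continuous, $n\ge1$, $\delta\in(0,1)$ and $d\ge9\delta^{-2}n\ln(3\ell/\delta)$. Then some nonempty fiber $\mathcal F=X^{-1}(x)$ satisfies
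\[
\frac1\ell\sum_s\rad_s(\mathcal F)\ \ge\ \mathcal R_d(M,\mathcal Q)-12\delta B .
\]
\end{lem}

\subsection{Splitting the Residual}

\begin{lem}[Coarse Splitting]\label{lem:coarse}
Let $a$ be scalar of length $T\ge2$, and $\lambda=\ln(2T)$. Suppose that $\sigma_1(a)\le\varepsilon$ and that $a$ has a model of order $n\ge1$ with error at most $\varepsilon$. Then $K_d(a)\le C\lambda^2\varepsilon$ for some $d\le Cn\lambda^5$.
\end{lem}

The next lemma is the only one that uses the recursive form of \eqref{eq:rom} at more than one time.

\begin{lem}[Sharp Splitting]\label{lem:sharp}
Let $f$ be a kernel with $m$ inputs and length $T$, with $\|f\|_1\le B$ for some $B>0$. Suppose that $f$ has a model of order $n\ge1$ with error at most $\varepsilon$. For $\delta\in(0,1)$ let $J=\lceil\log_2(T/\delta)\rceil$ and $d=\lceil9\delta^{-2}n\ln(3\cdot2^J/\delta)\rceil$. Then $f=f'+g'$ with kernels of length $T$ such that
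\[
\|f'\|_1\le\varepsilon+14J\delta B,\qquad \|g'\|_\HS^2\le2B^2d/\delta .
\]
\end{lem}

\subsection{Consequences and Practical Considerations}
The same tools give bounds in terms of Hankel singular values alone. The tail sum of the linear theory is replaced by a root mean square.

\begin{crl}[Singular Value Bounds]\label{cor}
If $h$ is scalar of length $\tau\ge2$ and $n\ge1$, then for some $n'\le Cn\ln^5(2\tau)$,
\[
E_n(h)\ge\frac{\sigma_{n\lceil\log_2\tau\rceil+1}(h)}{\sqrt2},\qquad
E_{n'}(h)\le19\Big(\frac1n\sum_{j>n}\sigma_j(h)^2\Big)^{1/2}.
\]
\end{crl}

\begin{rem}[Two Examples]
For a delay of $\tau$ steps, the Borsuk--Ulam theorem on the boundary of $[-1,1]^\tau$ gives $E_n=1$ for all $n<\tau$. An isolated echo therefore cannot be compressed.

A response that is spread over time can be. Let $\tau$ be a power of two and $h_l=\pm1/\tau$ with Rudin--Shapiro signs, so that $\sigma_1(h)\le\sqrt{2/\tau}$ \cite{Rudin} and $1/2\le\|h\|_\HS^2\le1$. Proposition~\ref{prop:up} attains error $1/4$ with $O(\ln^5\tau)$ states. In contrast, an LTI kernel $r$ of order $n$ with $\|h-r\|_1\le1/4$ satisfies
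\[
\tfrac14\le\sum_l l\,h_lr_l=\operatorname{tr}(\Gamma_h\Gamma_r)\le n\,\sigma_1(h)\|r\|_1\le\tfrac54n\sqrt{2/\tau},
\]
so $n\ge\sqrt\tau/8$. Hence the model in Theorem~\ref{thm:main} cannot in general be LTI.
\end{rem}

\begin{rem}[Scope]
The model uses a stored table of length $T$, and each merge \eqref{eq:merge} has $O(T)$ constraints. No reduction in online operations is claimed, and $c_0,c_1$ are large and not optimized. Also, $E_n$ is a worst case over all inputs in $\mathcal U$, whereas \cite{LMFP} uses the output constraints to exclude some inputs. If all sequences in $\theta\mathcal U$ remain admissible, scaling gives the lower bound $\theta\Delta/(1+\eta)$ for the error over admissible inputs.
\end{rem}

\section{Closed-Loop Performance}\label{sec:mpc}
Now let $z\in\R^o$ be constrained to a polytope $\mathcal Z$. Run one model from Algorithm~\ref{alg} per output, starting at $k=0$, and read inequalities componentwise. At time $k$ the model predicts the free response $p_k(s)=\sum_{j<k}h_{s-j}u_j$, $s\ge k$, by a linear function $\hat p_k(s)$ of its state.

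Each dropped term and each merge changes this prediction by an amount that is bounded in advance. Let $b_k(s)$ be the sum of these bounds up to time $k$. It does not depend on the input, and the proof of Proposition~\ref{prop:up} gives $0=b_0(s)\le b_k(s)\le\Delta$ and
\begin{equation}\label{eq:budget}
|\hat p_{k+1}(s)-\hat p_k(s)-h_{s-k}u_k|\le b_{k+1}(s)-b_k(s),\qquad s>k .
\end{equation}
In particular $|\hat p_k(s)-p_k(s)|\le b_k(s)$.

Define the tightened set $\bar{\mathcal Z}=\{\zeta:\zeta+y\in\mathcal Z\text{ whenever }|y|\le2\Delta+\Delta_d\}$. For $Q\succeq0$, $R\succ0$ and a horizon $N\ge1$, the controller solves
\begin{equation}\label{eq:ocp}
\begin{split}
\min_{\bar u,\bar z}\ \ &\sum_{s=k}^{k+N+\tau-1}\|\bar z_s\|_Q^2+\|\bar u_s\|_R^2\\
\text{subject to}\ \ &\Big|\bar z_s-\hat p_k(s)-\sum_{j=k}^{s-1}h_{s-j}\bar u_j\Big|\le b_k(s),\\
&\bar z_s\in\bar{\mathcal Z},\qquad \bar u_s\in\mathcal U,\qquad \bar u_s=0\ \text{ for }s\ge k+N,
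\end{split}
\end{equation}
and applies $u_k=\bar u_k$. Write $\zeta_k$ for the optimal $\bar z_k$. The freedom in $\bar z$ plays the role of the free initial state in tube MPC \cite{MSR}, and the proof below is the usual shifting argument. The \emph{unreduced problem} is \eqref{eq:ocp} with $\hat p_k=p_k$, $b_k=0$ and the same set $\bar{\mathcal Z}$.

\begin{thm}[Constraint Satisfaction and Cost]\label{thm:mpc}
Suppose that Assumption~\ref{ass} holds, that $0\in\bar{\mathcal Z}$, and that the controller takes over at a time $k_0$ at which the unreduced problem is feasible, with optimal value $J^f$. Then for all $k\ge k_0$, problem \eqref{eq:ocp} is feasible, $|z_k-\zeta_k|\le2\Delta+\Delta_d$ and $z_k\in\mathcal Z$. Moreover,
\[
\sum_{k\ge k_0}\|\zeta_k\|_Q^2+\|u_k\|_R^2\le J^f ,
\]
and $x^f_k\to0$ if $w=0$.
\end{thm}

\section{Conclusion}
For a stable linear system with box-constrained inputs and a truncated impulse response, the best peak error of a continuous $n$-state model is described by one explicit quantity, up to a factor $1+\eta$ in the error and $\mathrm{poly}(m,\log\tau,1/\eta)$ in the order per output. Within these factors, a Hankel-norm approximant together with a compressed input record is as accurate as any continuous nonlinear model.

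{\em Future Work:} Three questions remain open. The first is whether the same error can be guaranteed with a number of operations per step comparable to the order. The second is how small the exponents can be made. The third is to find a sharp characterization when the error is measured only on trajectories that satisfy the output constraints.

\begin{thebibliography}{99}
\bibitem{RMD} J. Rawlings, D. Mayne, and M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed., 2017.
\bibitem{Loehning} M. L\"ohning, M. Reble, J. Hasenauer, S. Yu, and F. Allg\"ower, ``Model predictive control using reduced order models: Guaranteed stability for constrained linear systems,'' \emph{J. Process Control}, 2014.
\bibitem{LMFP} J. Lorenzetti, A. McClellan, C. Farhat, and M. Pavone, ``Linear reduced order model predictive control,'' arXiv:2012.03384.
\bibitem{KSZ} J. K\"ohler, C. Scholz, and M. Zeilinger, ``Robust reduced-order model predictive control using peak-to-peak analysis of filtered signals,'' arXiv:2511.03002.
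\bibitem{Pabon} L. Pabon, J. K\"ohler, R. Kasichainula, and M. Pavone, ``Full-order safety for nonlinear reduced-order MPC,'' arXiv:2610.19250.
\bibitem{AAK} V. Adamjan, D. Arov, and M. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem,'' \emph{Math. USSR Sb.}, 1971.
\bibitem{Glover} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, 1984.
\bibitem{UG} B. Unger and S. Gugercin, ``Kolmogorov $n$-widths for linear dynamical systems,'' \emph{Adv. Comput. Math.}, 2019.
\bibitem{NPhard} ``Scalar $H_\infty$ rational approximation is NP-hard,'' arXiv:2612.46146.
\bibitem{BD} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Syst. Control Lett.}, 1987.
\bibitem{GCP} K. Glover, R. Curtain, and J. Partington, ``Realisation and approximation of linear infinite-dimensional systems with error bounds,'' \emph{SIAM J. Control Optim.}, 1988.
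\bibitem{LA} J. Lam and B. Anderson, ``$L_1$ impulse response error bound for balanced truncation,'' \emph{Syst. Control Lett.}, 1992.
\bibitem{HPU} J. Hesthaven, B. Peherstorfer, and B. Unger, ``Nonlinear model reduction for transport-dominated problems,'' \emph{Acta Numerica}, 2026.
\bibitem{DHM} R. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, 1989.
\bibitem{AY} J. D. Andersson and A. Yehudayoff, ``On the space complexity of online convolution,'' arXiv:2505.00181.
\bibitem{CS} E. Cohen and M. Strauss, ``Maintaining time-decaying stream aggregates,'' \emph{J. Algorithms}, 2006.
\bibitem{BS} J. Bentley and J. Saxe, ``Decomposable searching problems I,'' \emph{J. Algorithms}, 1980.
\bibitem{Agarwal} P. Agarwal et al., ``Mergeable summaries,'' \emph{ACM Trans. Database Syst.}, 2013.
\bibitem{BLM} J. Bourgain, J. Lindenstrauss, and V. Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, 1989.
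\bibitem{Tal} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{CT} B. Carl and H. Triebel, ``Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces,'' \emph{Math. Ann.}, 1980.
\bibitem{Rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, 1959.
\bibitem{MSR} D. Mayne, M. Seron, and S. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, 2005.
\bibitem{Gromov} M. Gromov, ``Isoperimetry of waists and concentration of maps,'' \emph{Geom. Funct. Anal.}, 2003.
\bibitem{Klartag} B. Klartag, ``Convex geometry and waist inequalities,'' \emph{Geom. Funct. Anal.}, 2017, arXiv:1608.04121.
\bibitem{Conc} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, 2013.
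\bibitem{Bemporad} A. Bemporad, M. Morari, V. Dua, and E. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, 2002.
\end{thebibliography}

\appendix

The proofs use the following published results. The last three can be found in \cite{Conc}.
\begin{itemize}
\item \emph{Borsuk--Ulam.} An odd continuous map from the unit sphere of an $(n+1)$-dimensional space to $\R^n$ has a zero.
\item \emph{Gaussian waist inequality} (\cite{Gromov}; \cite[Theorem~1.1]{Klartag}). Let $\gamma_d$ be the standard Gaussian measure and $\mathbb B^d$ the Euclidean unit ball. If $1\le n\le d$, every continuous map $\R^d\to\R^n$ has a fiber $\Sigma$ with $\gamma_d(\Sigma+t\mathbb B^d)\ge\gamma_n(t\mathbb B^n)$ for all $t>0$.
\item \emph{Bernstein.} A sum $Y$ of independent centered variables, each bounded by $b$ and with total variance at most $v$, satisfies $\Pr(|Y|>t)\le2\exp(-t^2/(2v+2bt/3))$. For $T$ such sums, $\Ex\max|Y|\le\sqrt{2v\ln(2T)}+(b/3)\ln(2T)$.
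\item \emph{Bounded differences.} If $Y$ is a function of $d$ independent variables, and changing one of them changes $Y$ by at most $b$, then $\Pr(Y\le\Ex Y-t)\le\exp(-2t^2/(db^2))$.
\item \emph{Symmetrization and contraction.} For independent samples $i_\nu$, independent uniform signs $\xi_\nu$ and a class of functions $\psi$,
\[
\Ex\sup_\psi\Big|\sum_\nu\big(|\psi(i_\nu)|-\Ex|\psi(i_\nu)|\big)\Big|\le4\,\Ex\sup_\psi\Big|\sum_\nu\xi_\nu\psi(i_\nu)\Big| .
\]
\end{itemize}

\begin{IEEEproof}[Proof of Lemma \ref{lem:lin}]
The matrices $\Gamma_h$ and $\Gamma_{\tilde h}$ vanish outside their leading $\tau\times\tau$ blocks. There $\Gamma_{\tilde h}=D\Gamma_hD$, where $D=\operatorname{diag}(e^{(s+1/2)/\tau})_{0\le s<\tau}$ has norm at most $e$. Likewise, $\Gamma_{h-r}$ is $\Gamma_{\tilde h-\tilde r}$ multiplied on both sides by a diagonal contraction. Finally, $|h_l-r_l|\le e^{-l/\tau}\sigma_1(\tilde h-\tilde r)$ and $\sum_{l>T}e^{-l/\tau}\le\tau e^{-T/\tau}$.
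\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:samp}]
For $y\in\R^T$ let $\psi_y(i)=\sum_{t=1}^Ty_t\bar g_{t+i}$. The convex sets $G_j[-1,1]^{L_j}$ and $\hat G_j[-1,1]^\kappa$ in $\R^T$ have support functions $\sum_i|\psi_y(i)|$ and $2^j\sum_\nu|\psi_y(i_\nu)|$. Let $\Omega$ be the largest absolute difference of these functions subject to $\sum_t\rho_j(t)|y_t|\le1$. If $\Omega\le1$, each set lies in the other enlarged by the box with half-widths $\rho_j(t)$, as required.

For uniform offsets, the first support function is the mean of the second. Symmetrization and contraction give
\[
\Ex\,\Omega\le4\,\Ex\max_{t\le T}\Big|\sum_\nu\xi_\nu\,2^j\bar g_{t+i_\nu}/\rho_j(t)\Big| .
\]
Each sum has variance at most $1/(256\lambda)$. Its terms are bounded by $1/(16\lambda)$, because $|\bar g_{t+i}|\le S/t$. Hence $\Ex\,\Omega\le4(\sqrt2/16+1/48)<1/2$, and Markov's inequality completes the proof.
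\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition \ref{prop:up}]
Consider one channel and let $D=\|g\|_\HS$.

\emph{Feasibility and continuity.} By Lemma~\ref{lem:samp}, any records $c'$ and $c''$ can be replaced by inputs on the two halves, with errors at most $\rho_{j-1}(t)$ and $\rho_{j-1}(t+L_{j-1})$. Both are at most $\rho_j(t)$. These inputs can in turn be replaced by one record, with error at most $\rho_j(t)$. So \eqref{eq:merge} is feasible for all $c',c''\in[-1,1]^\kappa$. It is a strictly convex quadratic program whose right-hand side is affine in $(c',c'')$, so its solution is continuous and piecewise affine \cite{Bemporad}. Clipping the arguments extends it to all states.

\emph{Order.} There are at most $\lceil\log_2T\rceil\le2\lambda$ levels $j\ge1$. At most $4\kappa$ inputs are stored unmerged. A record of level $j$ is held only while the time since the end of its block lies in $[L_j,3L_j)$, so at most two are held per level. The order is therefore at most $8\kappa\lambda$.

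\emph{Error.} Since $\max(x-y,0)\le x^2/(4y)$ for $y>0$, clipping costs at most
\[
\|g-\bar g\|_1\le D^2/(4S)=\lambda D/(4\sqrt\kappa).
\]
Fix an output time $s$. Each merge of level $j$ performed by time $s$ changes its prediction by at most $3\rho_j(t)$, where $t$ is the distance from the last input of the block to $s$. The relevant values of $t$ lie in $(L_j,T]$ and are spaced by $L_j$, so $\sum1/t\le2\lambda/L_j$. The windows $[t,t+L_j)$ are disjoint, so the Cauchy--Schwarz inequality gives
\[
\sum_t\Big(\sum_{i<L_j}\bar g_{t+i}^2\Big)^{1/2}\le\Big(\sum_t\frac1t\Big)^{1/2}\Big(\sum_l l\,\bar g_l^2\Big)^{1/2}\le D\sqrt{2\lambda/L_j}.
\]
Thus $\sum_t\rho_j(t)\le16(\sqrt2+2)\lambda D/\sqrt\kappa\le55\lambda D/\sqrt\kappa$. The bounds for clipping and for all merges add up to at most $331\lambda^2D/\sqrt\kappa$. The values $D$ of the $m$ channels sum to at most $\sqrt m\,\|g\|_\HS$, and the choice of $\kappa$ gives the claim.
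\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:sv}]
Take a model of order $n$ and error $\varepsilon$, and regard $\Gamma=\Gamma_h$ as a symmetric $\tau\times\tau$ matrix. For $v\in[-1,1]^\tau$, apply $u_{\tau-1-p}=v_p$ followed by zeros, and let $X(v)=x_\tau$. The true output at time $\tau+s$ is $(\Gamma v)_s$. For $v\ne0$ define the odd continuous map
\[
Y(v)=X(v/\|v\|_\infty)-X(-v/\|v\|_\infty).
\]
If $Y(v)=0$, then $\|\Gamma v\|_\infty\le\varepsilon\|v\|_\infty$.

Let $\nu=\lceil\log_2\tau\rceil$ and $\sigma=\sigma_{\nu n+1}(h)$, and assume $\sigma>0$. Let $V$ be spanned by eigenvectors for the $\nu n+1$ eigenvalues of largest modulus. Then $\Gamma$ is invertible on $V$. By the Borsuk--Ulam theorem, some $v\in V$ with $\|v\|_2=1$ has $Y(v)=Y(\Gamma v)=\dots=Y(\Gamma^{\nu-1}v)=0$. Consequently
\[
\sigma^\nu\le\|\Gamma^\nu v\|_2\le\sqrt\tau\,\|\Gamma^\nu v\|_\infty\le\sqrt\tau\,\varepsilon^\nu ,
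\]
and $\tau^{1/(2\nu)}\le\sqrt2$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:fiber}]
\emph{Gaussian coding.} Divide $\R$ into $2\ell$ intervals of equal Gaussian measure, and let the step function $y$ map them bijectively to the signed coordinate vectors of $\R^\ell$. Let $\beta=\delta/\ell$, and let $\bar y(t)$ be the mean of $y$ over $[t-\beta,t+\beta]$. Then $\|\bar y\|_1\le1$, and $\bar y$ is $(1/\beta)$-Lipschitz in the $\ell_1$ norm. It differs from $y$ on a set of Gaussian measure at most $2\delta$.

For $\omega\in\R^d$ define
\[
\Phi(\omega)=\max_{u\in\mathcal Q}\frac1d\sum_i\langle\bar y(\omega_i),Mu\rangle .
\]
Let $u(\omega)$ maximize the same objective minus $\alpha\|u\|_2^2$, where $\alpha>0$ is so small that $\alpha\|u\|_2^2\le\delta B$ on $\mathcal Q$. This maximizer is the Euclidean projection onto $\mathcal Q$ of a continuous function of $\omega$, so it is continuous.

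\emph{Choice of fiber.} The waist inequality for $X\circ u$ gives a point $x$ such that $\Sigma=\{\omega:X(u(\omega))=x\}$ and $\Sigma^+=\Sigma+\beta\sqrt n\,\mathbb B^d$ satisfy
\begin{equation}\label{eq:waist}
\gamma_d(\Sigma^+)\ge\gamma_1([-\beta,\beta])^n\ge(\beta/3)^n .
\end{equation}
Let $\mathcal F=X^{-1}(x)$, which is nonempty, and define
\[
\Psi(\omega)=\frac1d\sum_i\max_{u\in\mathcal F}\langle\bar y(\omega_i),Mu\rangle .
\]
On $\Sigma$ we have $u(\omega)\in\mathcal F$, and hence $\Phi-\Psi\le\delta B$. Both functions are $B/(\beta\sqrt d)$-Lipschitz, and $\sqrt{n/d}\le\delta/3$. Therefore $\Phi-\Psi\le2\delta B$ on $\Sigma^+$.

\emph{Concentration.} Changing one coordinate of $\omega$ changes $\Phi-\Psi$ by at most $4B/d$. The event $\Phi-\Psi\le\Ex(\Phi-\Psi)-\delta B$ thus has Gaussian measure at most $\exp(-d\delta^2/8)<(\beta/3)^n$. By \eqref{eq:waist} it does not contain $\Sigma^+$, so $\Ex\Phi-\Ex\Psi\le3\delta B$.

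Replacing $\bar y$ by $y$ changes each expectation by at most $4\delta B$. It turns $\Ex\Phi$ into $\mathcal R_d(M,\mathcal Q)$ and $\Ex\Psi$ into $\ell^{-1}\sum_s\rad_s(\mathcal F)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:coarse}]
Set
\[
J=\lfloor\log_2T\rfloor+1,\quad A=2\ln(216TJ^2),\quad\delta=\frac1{96JA},\quad d=\lceil9\delta^{-2}n\ln(3T/\delta)\rceil .
\]
Then $d\le Cn\lambda^5$. Let $K=K_d(a)$, and assume $K>0$. By duality,
\begin{equation}\label{eq:dual}
K=\max\Big\{\sum_la_l\phi_l:\ \|\phi\|_\infty\le1,\ \sum_l\phi_l^2/l\le1/d\Big\}.
\end{equation}
Restrict a maximizer to the best of the $J$ dyadic intervals $[L,2L)$ with $L\le T$. This gives a sequence $\phi$ supported there, with
\[
\alpha:=\sum_la_l\phi_l\in[K/J,K],\qquad\|\phi\|_\infty\le1,\qquad\|\phi\|_2^2\le2L/d .
\]
Let $\ell=\lceil L/2\rceil$, and let $M=(a_{t+p+1})$ for $0\le t<\ell$ and $0\le p<2L$. For $0\le s<\ell$ put $\phi^s=(\phi_{s+p+1})_p$ and
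\[
c(t,s)=(M\phi^s)_t=\sum_la_{l+t-s}\phi_l .
\]
These numbers have three properties.
\begin{itemize}
\item $c(s,s)=\alpha$.
\item $|c(t,s)|\le2K$. Indeed $l+t-s\ge L/2$ on the support of $\phi$, so half of the shifted sequence is feasible in \eqref{eq:dual}.
\item $\sum_sc(t,s)^2\le2L\varepsilon^2/d$. Indeed $l+t-s=(\ell-1-s)+(l+t-\ell)+1$, so the $c(t,s)$ are distinct entries of $\Gamma_a$ applied to a shift of $\phi$.
\end{itemize}

With the random rows and signs that define $\mathcal R_d$, let $V=\sum_i\xi_i\phi^{s_i}$ and $B=2K+\varepsilon$. Every coordinate of $V$ and of $MV/B$ is a sum of independent centered terms bounded by $1$, with total variance at most $4$. There are at most $3T$ such coordinates, and $A\ge6$. By Bernstein's inequality, the event $\mathcal G$ that all of them are at most $A$ in modulus fails with probability at most $6Te^{-A/2}=1/(36J^2)$. On $\mathcal G$, the vector $V/A$ lies in
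\[
\mathcal Q=\{u:\ \|u\|_\infty\le1,\ \|Mu\|_\infty\le B\}.
\]
The variable
\[
Z=\frac1d\sum_i\xi_i(MV)_{s_i}=\alpha+\frac1d\sum_{i<j}\xi_i\xi_j\big(c(s_i,s_j)+c(s_j,s_i)\big)
\]
has $\Ex Z=\alpha$ and $\Ex Z^2\le9K^2$. Choose $u=V/A$ on $\mathcal G$ and $u=0$ otherwise. By the Cauchy--Schwarz inequality,
\[
\mathcal R_d(M,\mathcal Q)\ge\frac{\Ex[Z\mathbf 1_{\mathcal G}]}A\ge\frac1A\Big(\frac KJ-\frac{3K}{6J}\Big)=\frac K{2JA}.
\]

Let $X(v)$ be the model state after the inputs $u_{2L-1-p}=v_p$. Continuing with zero inputs shows that every fiber of $X$ has $\rad_s\le\varepsilon$ for all $s$. Lemma~\ref{lem:fiber} now gives
\[
\frac K{2JA}\le\varepsilon+12\delta(2K+\varepsilon)=\varepsilon+\frac K{4JA}+\frac\varepsilon{8JA}.
\]
Hence $K\le5JA\varepsilon\le C\lambda^2\varepsilon$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:sharp}]
Let $\theta=2Bd/\delta$, and call an entry of $f$ a \emph{spike} if $l|f_{l,i}|>\theta$. Let $f'$ consist of the spikes, and let $g'=f-f'$. Then $\|g'\|_\HS^2\le\theta B$, which is the second claim. Write $\mu_l=\sum_i|f'_{l,i}|$.

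\emph{One time scale.} Let $I$ and $W$ be adjacent time intervals of length $L\le2^{J-1}$, with $I$ first. Let $M=(f_{s-p})_{s\in W,p\in I}$ map the inputs on $I$ to their effects on $W$, and let $\mathcal Q=\mathcal U^L$. Then $\|Mu\|_\infty\le B$ on $\mathcal Q$, and
\[
\mathcal R_d(M,\mathcal Q)=\frac1d\sum_{\text{columns }c}\Ex\Big|\sum_{i=1}^d\xi_iM_{s_i,c}\Big| .
\]
All lags in $M$ are below $2L$, so each spike in $M$ exceeds $\theta/(2L)$ in modulus. A random entry of a given column is therefore a spike with probability at most $2B/\theta=\delta/d$.

Given the rows, $\Ex_\xi|\sum_i\xi_iM_{s_i,c}|\ge\max_i|M_{s_i,c}|$. For each $i$, the other $d-1$ samples contain no spike with probability at least $1-\delta$. Counting only outcomes with exactly one spike gives
\[
\mathcal R_d(M,\mathcal Q)\ge\frac{1-\delta}L\sum_{s\in W}\sum_{p\in I}\mu_{s-p}\ge\frac1L\sum_{s\in W}\sum_{p\in I}\mu_{s-p}-\delta B .
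\]
Fix any model state at the start of $I$. The state at the start of $W$ is a continuous function of the inputs on $I$. By Lemma~\ref{lem:fiber}, it has a nonempty fiber $\mathcal F$ with
\begin{equation}\label{eq:scale}
\frac1L\sum_{s\in W}\sum_{p\in I}\mu_{s-p}\le\frac1L\sum_{s\in W}\rad_s(\mathcal F)+13\delta B .
\end{equation}

\emph{Adding the scales.} Let $\mathcal P$ be a nonempty compact set of input sequences on $[0,t)$ that all lead to the same state $x_t$. For $s\ge t$, let $\rad_s(\mathcal P)$ be half the diameter of their effects on the output at time $s$. We claim that for all such $t$ and $\mathcal P$, and all $0\le j\le J$,
\begin{equation}\label{eq:ind}
2^{-j}\sum_{s=t}^{t+2^j-1}\Big(\rad_s(\mathcal P)+\sum_{p=t}^{s-1}\mu_{s-p}\Big)\le\varepsilon+13j\delta B .
\end{equation}
For $j=0$ this says $\rad_t(\mathcal P)\le\varepsilon$, which holds because $\hat z_t$ is constant on $\mathcal P$.

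For $j\ge1$, split $[t,t+2^j)$ into halves $I$ and $W$. The average over $s\in I$ is at most $\varepsilon+13(j-1)\delta B$ by induction. For $W$, choose $\mathcal F$ as in \eqref{eq:scale} for the state $x_t$. All concatenations in $\mathcal P\times\mathcal F$ lead to one state at the start of $W$. Since the true system is linear,
\[
\rad_s(\mathcal P\times\mathcal F)=\rad_s(\mathcal P)+\rad_s(\mathcal F).
\]
The induction hypothesis for $\mathcal P\times\mathcal F$, together with \eqref{eq:scale}, bounds the average over $s\in W$ by $\varepsilon+13j\delta B$. This proves \eqref{eq:ind}.

Finally take $t=0$ and $j=J$, with $\mathcal P$ consisting of the empty sequence. The inner sum equals $\|f'\|_1$ whenever $s\ge T$. Since $T/2^J\le\delta$, the left side of \eqref{eq:ind} is at least $\|f'\|_1-\delta B$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Proposition~\ref{prop:up}, the returned model has error at most $\|h-r-g\|_1+\|g\|_\HS/\sqrt q=\Delta$ and order at most $mn_r+Cm^2q\lambda^5$. Since $\lambda\le C\Lambda$ and $m\Lambda/\eta\ge4$, this order has the stated form.

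It remains to prove $\Delta\le(1+\eta)\varepsilon$ for every $\varepsilon>E_n(h)$. Below, $P$ denotes quantities bounded by $(m\Lambda/\eta)^C$, with $C$ independent of $c_0$.

\emph{Step 1: the linear residual.} Setting the other inputs to zero gives each channel of $h$ a model of order $n$ with error at most $\varepsilon$. By Lemmas~\ref{lem:sv} and~\ref{lem:lin}, each channel of $h-r$ has $\sigma_1\le\sqrt2e^2\varepsilon\le11\varepsilon$. Let $a$ be $h-r$ truncated at $T$. The same lemmas give
\[
\|h-r-a\|_1\le11m\tau e^{-\Lambda}\varepsilon\le\eta\varepsilon/5 .
\]
Hence each channel of $a$ has $\sigma_1\le12\varepsilon$. By parallel connection with $-r$, it also has a model of order $n+n_r$ with error at most $12\varepsilon$.

\emph{Step 2: coarse splitting.} Lemma~\ref{lem:coarse}, applied to each channel, gives $a=f+g_1$ with kernels of length $T$ such that
\[
\|f\|_1\le B:=Cm\Lambda^2\varepsilon,\qquad\|g_1\|_\HS\le P\varepsilon\sqrt n .
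\]
By Proposition~\ref{prop:up}, $g_1$ has a model of order $nP$ with error at most $\eta\varepsilon/5$. Therefore $f=h-r-g_1-(h-r-a)$ has a model of order $nP$ with error at most $(1+2\eta/5)\varepsilon$.

\emph{Step 3: sharp splitting.} Apply Lemma~\ref{lem:sharp} to $f$. Since $J\delta\le C\Lambda\sqrt\delta$, we can choose $\delta$ with $1/\delta\le P$ and $14J\delta B\le\eta\varepsilon/5$. Then $f=f'+g'$ with
\[
\|f'\|_1\le(1+3\eta/5)\varepsilon,\qquad\|g'\|_\HS\le P\varepsilon\sqrt n .
\]
Using $g_1+g'$ as a candidate in \eqref{eq:K},
\[
\Delta\le\|h-r-a\|_1+\|f'\|_1+\frac{\|g_1+g'\|_\HS}{\sqrt q}\le\Big(1+\frac{4\eta}5\Big)\varepsilon+P\varepsilon\sqrt{\frac nq}.
\]
The last term is at most $\eta\varepsilon/5$ once $c_0$ is a large enough absolute constant.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary \ref{cor}]
The first bound is Lemma~\ref{lem:sv}. For the second, take $n_r=2n$ and $T=\lceil\tau\ln(2\tau)\rceil$, and let $\Theta^2=n^{-1}\sum_{j>n}\sigma_j(\tilde h)^2$. Every singular value of $\Gamma_{\tilde h-\tilde r}$ is at most $\sigma_{2n+1}(\tilde h)\le\Theta$. Also $\sigma_{j+2n}(\tilde h-\tilde r)\le\sigma_j(\tilde h)$, because $\Gamma_{\tilde r}$ has rank at most $2n$. Hence
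\[
\|h-r\|_\HS^2\le\|\tilde h-\tilde r\|_\HS^2\le4n\,\sigma_{2n+1}(\tilde h)^2+\sum_{j>2n}\sigma_j(\tilde h)^2\le4n\Theta^2 .
\]
Proposition~\ref{prop:up} with $q=n$ models the first $T$ terms of $h-r$ with error at most $2\Theta$. By Lemma~\ref{lem:lin}, the other terms have $\ell_1$ norm at most $\Theta/2$. The claim follows from \eqref{eq:sub}, $\sigma_j(\tilde h)\le e^2\sigma_j(h)$ and $5e^2/2<19$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:mpc}]
Since $|\hat p_k-p_k|\le b_k$, every feasible point of the unreduced problem is feasible in \eqref{eq:ocp}. The optimal value at $k_0$ is thus at most $J^f$.

Given a solution at time $k$, delete its first stage and append $\bar u_s=0$ and $\bar z_s=0$ at $s=k+N+\tau$. The retained constraints hold at time $k+1$ by \eqref{eq:budget}. At the appended time, every applied or nonzero planned input has lag greater than $\tau$. So $p_{k+1}(s)=0$, and the new constraint reduces to $|\hat p_{k+1}(s)|\le b_{k+1}(s)$, which holds.

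The problem therefore stays feasible, and its value decreases by at least $\|\zeta_k\|_Q^2+\|u_k\|_R^2$. Summation gives the cost bound. Next,
\[
|z_k-\zeta_k|\le|d_k|+|p_k(k)-\hat p_k(k)|+|\hat p_k(k)-\zeta_k|\le\Delta_d+2\Delta ,
\]
so $z_k\in\mathcal Z$. Finally, $R\succ0$ implies $u_k\to0$, and Schur stability gives $x^f_k\to0$ when $w=0$.
\end{IEEEproof}

\end{document}
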